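# A Short Proof That Minimum-Impurity Partitions Are Polyhedral

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nominal attribute is tested in an $L$-ary decision tree by grouping its values into $L$ bins of least total impurity. Suppose that the impurity measure is strictly concave and that the finitely many attribute values give at least $L$ distinct class probability vectors. The theorem of Coppersmith, Hong and Hosking states that there are then, for every optimal partition, $L$ linear functions such that each value lies in the bin whose function is strictly smallest at that value.

We give a short proof that uses no derivative or tangent of the impurity measure. Moving one value to another bin adds a matrix to the table of class frequencies. Jensen's inequality shows that no average of these matrices is zero, and the rows of the shortest average are the required linear functions. Nonsmooth measures and zero class frequencies need no separate treatment.

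**Keywords:** concave impurity, decision tree, Jensen's inequality, linear separation, optimal splitting

## 1. Introduction

A decision tree branches on a nominal attribute by sending each of the attribute's values to one of $L$ bins. The grouping is judged by how mixed the classes remain within the bins. Since there are exponentially many groupings, it is useful to know what shape the best ones must have.

Coppersmith et al. (1999, Theorem 1) showed that, for a strictly concave impurity measure and at least $L$ distinct class probability vectors, every optimal grouping is determined by comparing $L$ linear functions. Their theorem is used, for example, in the analysis of approximation algorithms (Cicalese and Laber, 2018). Our purpose is to simplify its proof.

Let there be $k$ classes and $L\ge 2$ bins, and let $A$ be the finite set of attribute values. Each $\alpha\in A$ has a nonzero vector $\mathbf n^\alpha$ of $k$ nonnegative real class frequencies. For a nonnegative vector $\mathbf x\neq\mathbf 0$, write $|\mathbf x|$ for the sum of its entries and call $\pi(\mathbf x)=\mathbf x/|\mathbf x|$ its *image*. Images lie in the class probability space

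$$\sigma_{k-1}=\{\mathbf p\in\mathbb R^k : p_1,\dots,p_k\ge 0,\ p_1+\cdots+p_k=1\}.$$

A partition of $A$ into bins $B_1,\dots,B_L$ has *bin totals*

$$\mathbf N^\ell=\sum_{\alpha\in B_\ell}\mathbf n^\alpha,\qquad \ell=1,\dots,L.$$

Its *table* is the $L\times k$ matrix $X$ with rows $\mathbf N^1,\dots,\mathbf N^L$. We allow empty bins; forbidding them makes no difference to the theorem, as we note after its proof.

Section 2 contains the theorem and its complete proof. Section 3 compares the proof with earlier arguments, identifies the ideas that it borrows, and specializes it to two bins. Section 4 works through an example, and Section 5 concludes.

## 2. The polyhedral condition and its proof

We begin with the impurity measures to be considered.

**Definition 1.** An *impurity measure* is a strictly concave function $i:\sigma_{k-1}\to\mathbb R$. That is,

$$i(\lambda\mathbf p+(1-\lambda)\mathbf q)>\lambda\, i(\mathbf p)+(1-\lambda)\, i(\mathbf q)\qquad(\mathbf p\ne\mathbf q,\ 0<\lambda<1).$$

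Its *frequency-weighted* form is $I(\mathbf x)=|\mathbf x|\,i(\pi(\mathbf x))$, with $I(\mathbf 0)=0$. A partition with table $X$ has *total impurity* $T(X)=\sum_\ell I(\mathbf N^\ell)$, and is *optimal* if no partition into $L$ bins has smaller total impurity.

The Gini index $1-\sum_c p_c^2$ and the entropy $-\sum_c p_c\log p_c$ are examples. Coppersmith et al. also require $i$ to vanish at the vertices of the simplex, but we shall not need this.

All that we use about $I$ is Jensen's inequality, in the following form.

**Lemma 1.** *Let $\mathbf x=\sum_s t_s\mathbf x_s$ be a finite sum of nonnegative vectors $\mathbf x_s$ with coefficients $t_s>0$. Then*

$$I(\mathbf x)\ge\sum_s t_s I(\mathbf x_s),$$

*with equality if and only if every $\mathbf x_s$ is a scalar multiple of $\mathbf x$.*

**Proof:** Discard any $\mathbf x_s$ that are zero; if none remain, there is nothing to prove. The weights $w_s=t_s|\mathbf x_s|/|\mathbf x|$ are positive and sum to 1, and $\pi(\mathbf x)=\sum_s w_s\pi(\mathbf x_s)$. After division by $|\mathbf x|$, the assertion is that

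$$i\Big(\sum_s w_s\pi(\mathbf x_s)\Big)\ge\sum_s w_s\, i(\pi(\mathbf x_s)),$$

with equality exactly when the $\pi(\mathbf x_s)$ all coincide. This is Jensen's inequality, which follows from Definition 1 by induction on the number of terms. □

We can now prove the main result.

**Theorem 1** (Coppersmith et al., 1999). *Let $i$ be strictly concave, and let the nonzero nonnegative vectors $\mathbf n^\alpha$, $\alpha\in A$, have at least $L$ distinct images. For every optimal partition $B_1,\dots,B_L$ of the finite set $A$, there exist $\mathbf v^1,\dots,\mathbf v^L\in\mathbb R^k$ such that*

$$\alpha\in B_\ell\iff \mathbf v^\ell\cdot\mathbf n^\alpha<\mathbf v^j\cdot\mathbf n^\alpha\ \text{ for all } j\ne\ell. \tag{1}$$

*In particular, the partition is induced by a division of $\sigma_{k-1}$ into $L$ convex polyhedra.*

**Proof:** Let $X$ be the table of an optimal partition. Transferring a value $\alpha\in B_\ell$ to another bin $B_j$ changes the table to $X+D$, where $D$ has $-\mathbf n^\alpha$ in row $\ell$, $\mathbf n^\alpha$ in row $j$, and zeros elsewhere. Call these matrices $D$ the *moves*, and let $K$ be their convex hull.

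*Step 1: No bin is empty, and no two bin totals have the same image.* If a bin were empty, the other totals would have at most $L-1$ images, so some $\mathbf n^\alpha$ would not be a multiple of the total $\mathbf N$ of its own bin. Transferring $\alpha$ to the empty bin would replace $I(\mathbf N)$ by $I(\mathbf N-\mathbf n^\alpha)+I(\mathbf n^\alpha)$, which is strictly smaller by Lemma 1. So no optimal partition has an empty bin. If two totals had the same image, then by Lemma 1 merging their bins would give an optimal partition with an empty bin.

*Step 2: $K$ does not contain $0$.* Suppose that $\sum_s t_sD_s=0$ for some moves $D_s$ and weights $t_s>0$ with sum 1. Then $X=\sum_s t_s(X+D_s)$. Lemma 1 applied to each row, followed by optimality, gives

$$T(X)\ \ge\ \sum_s t_s\,T(X+D_s)\ \ge\ T(X). \tag{2}$$

Hence Lemma 1 holds with equality in every row. If $D_1$ transfers $\alpha$ from $B_\ell$ to $B_j$, it follows that $\mathbf N^\ell-\mathbf n^\alpha$ is a multiple of $\mathbf N^\ell$ and that $\mathbf N^j+\mathbf n^\alpha$ is a multiple of $\mathbf N^j$. The nonzero vector $\mathbf n^\alpha$ is thus a multiple of both totals, contrary to Step 1.

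*Step 3: The shortest matrix in $K$ supplies the vectors.* Regard matrices as points of the Euclidean space $\mathbb R^{Lk}$. Let $V$ be the point of the compact set $K$ nearest to $0$, and let $\mathbf v^1,\dots,\mathbf v^L$ be its rows. For any move $D$ and $0<t\le1$ we have $\|V+t(D-V)\|^2\ge\|V\|^2$. Expanding, dividing by $t$ and letting $t\to0$ gives $\langle V,D\rangle\ge\|V\|^2$. For the move that transfers $\alpha$ from $B_\ell$ to $B_j$, this reads

$$\mathbf v^j\cdot\mathbf n^\alpha-\mathbf v^\ell\cdot\mathbf n^\alpha\ \ge\ \|V\|^2\ >\ 0, \tag{3}$$

the last inequality by Step 2. This proves the forward implication in (1). The converse follows because each $\alpha$ lies in some bin and at most one index can give a strict minimum.

Finally, the convex polyhedra

$$P_\ell=\{\mathbf p\in\sigma_{k-1}:\mathbf v^\ell\cdot\mathbf p\le\mathbf v^j\cdot\mathbf p\text{ for all }j\}$$

cover $\sigma_{k-1}$, and $P_\ell$ meets $P_j$ only in the hyperplane $(\mathbf v^\ell-\mathbf v^j)\cdot\mathbf p=0$. By (1), the image of each $\mathbf n^\alpha$ with $\alpha\in B_\ell$ lies in $P_\ell$ and in no other $P_j$. □

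*Remark.* By Step 1, the minimum over all partitions is attained only by partitions without empty bins. The optimal partitions are therefore the same whether or not empty bins are allowed.

*Remark.* The matrix $V$ is determined by the frequencies and the partition, without reference to $i$. If a partition is optimal for both the Gini index and entropy, the proof gives the same vectors for both.

## 3. Other proofs and the case of two bins

Coppersmith et al. (1999) take $\mathbf v^\ell$ to be the gradient of $I$ at $\mathbf N^\ell$. They transfer a variable fraction of one value between two bins, prove in a second lemma that the resulting difference quotients are strictly monotone, and pass to the limit. Nguyen and Nguyen (2020) follow the same plan for a constrained problem. The argument presumes that the gradients exist and are finite. Strict concavity does not ensure this, and it fails for entropy when some class is absent from a bin. We have kept the merging and splitting argument of Coppersmith et al. as Step 1, and our Lemma 1 is a many-term version of their first lemma. Steps 2 and 3 replace the rest of their proof.

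The shortest alternative known to us uses tangent planes, the idea behind the nearest neighbor condition of Chou (1991). Suppose that for each $\ell$ there is a vector $\mathbf u^\ell$ such that $\mathbf u^\ell\cdot\mathbf x\ge I(\mathbf x)$ for all nonnegative $\mathbf x$, with equality exactly on the ray through $\mathbf N^\ell$. For $\alpha\in B_\ell$ and $j\ne\ell$, optimality gives

$$
\begin{aligned}
I(\mathbf N^\ell)+I(\mathbf N^j)&\le I(\mathbf N^\ell-\mathbf n^\alpha)+I(\mathbf N^j+\mathbf n^\alpha)\\
&\le I(\mathbf N^\ell)+I(\mathbf N^j)+(\mathbf u^j-\mathbf u^\ell)\cdot\mathbf n^\alpha,
\end{aligned}
\tag{4}
$$

and Step 1 rules out equality in the second inequality. For the Gini index, whose tangents can be written down, this is about as short as our proof. To reach Theorem 1 in general, however, it needs Step 1, the two-term case of Lemma 1, and three further arguments.

1. Tangents must be shown to exist without differentiability. This is the theorem on supergradients at relative interior points (Rockafellar, 1970, Theorem 23.4), which itself rests on a separation theorem.
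2. Each tangent must be shown to be linear and to touch $I$ only along one ray.
3. A bin that lacks some class may have no finite tangent at all. It needs its own construction, such as a tangent on a face of the simplex completed by large coefficients for the missing classes. The comparison (4) then splits into cases.

In our proof, (2) does the work of (4), and the nearest-point calculation of Step 3 replaces all three further arguments. The saving comes from separating a point from finitely many matrices rather than supporting the graph of $I$.

Burshtein et al. (1992) allow general distributions and impurity measures that are merely concave. They show that any partition can be replaced by one that is no worse and whose bins are separated in pairs by hyperplanes. Theorem 1 assumes strict concavity, but it concerns every optimal partition and obtains all the hyperplanes from $L$ vectors.

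The treatment of a partition as a point in a space of matrices is due to the literature on partition polytopes. Barnes et al. (1992) characterize, for distinct nonzero vectors, the vertices of the convex hull of the admissible tables by strict linear inequalities. Hwang et al. (1999) obtain separation by applying a linear functional that exposes a vertex to an exchange of two elements. Fukuda et al. (2003) relate the edges of the polytope to transfers of single elements. Whitmeyer (2026) uses related extreme-point arguments for distributions that give no mass to hyperplanes.

That work is the closest in method to ours. Concavity immediately gives *some* optimal table that is a vertex. It does not immediately give this for *every* optimal table, because $T$ varies linearly when a row is rescaled and so is not strictly concave. Step 2 avoids the difficulty by averaging over single moves only. A single move adds to one row the same vector that it takes from another, so the equality case of Lemma 1 forces those two rows to be proportional.

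Step 3 is classical. It is the nearest-point proof of the theorem of Gordan (1873); see Ramdas and Peña (2014) for its relation to the margin of a classifier. Writing multiclass inequalities as inner products with matrices like our moves is known as Kesler's construction (Duda and Hart, 1973). What we contribute is Step 2, and the observation that it lets these familiar pieces prove the whole theorem.

For a binary tree the construction takes place in $\mathbb R^k$. The two rows of every move are negatives of each other, so $V$ has rows $\mathbf v$ and $-\mathbf v$, where $\mathbf v$ is the shortest vector in the convex hull of

$$\{-\mathbf n^\alpha:\alpha\in B_1\}\cup\{\mathbf n^\alpha:\alpha\in B_2\}.$$

Under the hypotheses of Theorem 1, $\mathbf v\cdot\mathbf n^\alpha$ is negative on $B_1$ and positive on $B_2$. With two classes this is a threshold on the probability of the first class, as in Breiman et al. (1984, Section 9.4).

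## 4. Example

A small example shows the construction at work where gradients are unavailable. Take $k=2$, $L=3$, and

$$\mathbf n^1=(1,0),\qquad \mathbf n^2=(1,1),\qquad \mathbf n^3=(0,1).$$

Let $i$ be the entropy plus $\min(p_1,p_2)$. This function is strictly concave and vanishes at the vertices of the simplex. By Step 1, an optimal partition puts each value in its own bin, say $B_\ell=\{\ell\}$.

The function $I$ is differentiable at none of the three bin totals. It has a corner at $(1,1)$. At $(1,0)$ it has no finite tangent, since

$$\frac{I(1,t)-I(1,0)}{t}\ \ge\ -\log t\ \to\ \infty\qquad(t\to0^+),$$

and by symmetry the same holds at $(0,1)$.

Write $D_{\ell j}$ for the move that transfers value $\ell$ to bin $j$, and put

$$V=\frac{9}{28}(D_{12}+D_{32})+\frac{5}{28}(D_{21}+D_{23})=\frac1{28}\begin{bmatrix}-4&5\\-1&-1\\5&-4\end{bmatrix}.$$

Then $V\in K$ and $\|V\|^2=3/28$. The inner product of $V$ with each of the four moves just used is $3/28$, and with $D_{13}$ and $D_{31}$ it is $9/28$. Thus $\langle V,Y\rangle\ge\|V\|^2$ for all $Y\in K$, and by the Cauchy–Schwarz inequality $V$ is the shortest matrix in $K$. Its rows divide the class probability space into the intervals

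$$P_1=\{p_1\ge\tfrac23\},\qquad P_2=\{\tfrac13\le p_1\le\tfrac23\},\qquad P_3=\{p_1\le\tfrac13\},$$

which contain the images of $\mathbf n^1$, $\mathbf n^2$ and $\mathbf n^3$ respectively.

## 5. Conclusions

We have proved the theorem of Coppersmith et al. (1999) for every strictly concave impurity measure and every finite collection of nonzero frequency vectors with at least $L$ distinct images. The proof needs only Jensen's inequality and the nearest point of a polytope. It evaluates the impurity at finitely many points and makes no assumption of smoothness or of positive class frequencies. The separating vectors are computed from a given partition, so the proof does not by itself provide a faster search for an optimal one.
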